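\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mo}[1]{\mathcal{O}\left(#1\right)}

\title{The LCHS Formula for Analytic Matrix Functions:\\ An Energy Method Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni and Ying proved that a Fourier approximation of an analytic function $f$ on the numerical range of $A=X+\I Y$ lifts to an approximation of $f(A)$ by a linear combination of Hamiltonian simulations (LCHS), with error at most the local Wiener norm of the scalar error. We give a short, elementary proof. The two sides of the LCHS formula are the values, at the apex of a cone, of two solutions of $\partial_tw=X\partial_xw+Y\partial_yw$, and the divergence theorem shows that these solutions coincide. No distribution-valued Weyl calculus, support theorem, Runge approximation or mollification is used. We also derive the $\mo{\log\frac1\epsilon}$ cost bound directly from the mean value property, with a smaller constant, and treat time-dependent dissipative dynamics by the same energy argument.
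\end{abstract}

\tableofcontents

\section{Introduction}

Hamiltonian simulation is one of the basic operations available on a quantum computer. Many tasks in scientific computing, however, call for a function $f(A)$ of a matrix that is neither Hermitian nor normal. The LCHS method bridges this gap by writing $f(A)$ as a weighted sum of unitary evolutions. It was introduced for the matrix exponential in \cite{ALL23} and refined in \cite{ACL23,LS25}.

Ni and Ying \cite{NY26} extended the method to every function analytic near the numerical range of $A$. With $A=X+\I Y$ and $X,Y$ Hermitian, their formulas read
\begin{equation}\label{eq:lchs}
f(A)\approx\int_{\RR^2}e^{-\I(uX+vY)}\rd\mu(u,v),
\end{equation}
where $\mu$ is a finite complex measure. If $\mu$ has total variation $\lambda$ and is supported in the disc of radius $R$, the cost assigned to the formula is $\Lambda=\lambda R$. Their main theorem says that the accuracy of \eqref{eq:lchs} can be checked on scalars, although $X$ and $Y$ do not commute. The proof rests on the theory of the Weyl calculus as a matrix-valued distribution. This suggests a question:

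\begin{quote}\textit{Can one pass from the scalar formula to the matrix formula by calculus alone?}\end{quote}

We do so by moving from a scalar $z$ to the matrix $A$ through the matrices $zI+tA$. Both sides of \eqref{eq:lchs} then satisfy the same first-order system in $(t,z)$. The energy of this system travels with velocities given by Rayleigh quotients of $-A$, which explains the role of the numerical range.

\subsection{Main results}

\subsubsection{The LCHS error bound}
Our main contribution is a new proof of the following theorem, which is \cite[Theorem 12]{NY26}. The local Wiener norm $\norm{\cdot}_{W(\Omega)}$ is defined in \eqref{eq:local}.

\begin{result}[Theorem \ref{thm:main}]\label{res:1}
Let $f$ be analytic near the numerical range $\Omega$ of $A$. For every finite complex measure $\mu$, with $h(x,y)=\int e^{-\I(ux+vy)}\rd\mu$,
\[
\Big\|f(A)-\int_{\RR^2}e^{-\I(uX+vY)}\rd\mu\Big\|\le\norm{f-h}_{W(\Omega)}.
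\]
\end{result}

The measure may be discrete, no moment condition is imposed on it, and $\Omega$ may have corners or empty interior.

\subsubsection{Formulas with logarithmic cost}
We also shorten the construction in \cite[Section 4]{NY26}.

\begin{result}[Informal version of Theorem \ref{thm:cost}]\label{res:2}
If $f$ is analytic, with local Wiener norm less than $M$, on the $\rho$-neighborhood of $\Omega$, then \eqref{eq:lchs} holds to accuracy $\epsilon$ with a smooth kernel and
\[
\Lambda\le\frac{2M}{\rho}\ln\Big(1+\frac{2M}{\epsilon}\Big).
\]
\end{result}

For $\norm A\le1$ and local Wiener norm $B$, the bound of \cite[Theorem 16]{NY26} is $\frac{3B}{\rho}\ln\frac{30B}{\min(\rho,1)\epsilon}$. Result \ref{res:2} lowers the leading constant from $3$ to any number above $2$ and removes $\rho$ from the logarithm.

\subsection{Related work}

The proof of Result \ref{res:1} in \cite{NY26} has four ingredients. It quotes the existence of the Weyl calculus as a compactly supported distribution \cite{Jef04}. It quotes Anderson's theorem locating the support \cite{And69}, a result of Paley--Wiener type. It identifies the calculus on analytic functions by Runge's theorem. Finally, it passes from test functions to transforms of measures by a mollification and a dilation. Here one energy inequality, proved in full, replaces all four. The treatment of a degenerate numerical range by the spectral theorem, and the step from an exact formula to an error bound, are essentially those of \cite{NY26}.

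The energy method for symmetric hyperbolic systems is classical \cite{Fri54}, and Lemma \ref{lem:energy} is the usual domain-of-dependence estimate on a cone fitted to $A$. It is also known that the Weyl calculus and the numerical range are tied to the fundamental solution of this system; see Bazer and Yen \cite{BY69}, Jefferies and Straub \cite{JS03}, and Gallay and Serre \cite{GS12}. In quantum computing, the closest idea is the Schr\"odingerization of Jin, Liu and Yu \cite{JLY24,JLMPY25}. It embeds a linear ODE in a transport system in one auxiliary variable and uses the direction of transport to recover the solution. Our proof can be seen as a two-variable version, in which $f(zI+tA)$ takes the place of $e^{-x}e^{-tA}$. We have not found this comparison with $f(zI+tA)$ in earlier work.

Wang, Liang, Chen and Liu \cite{WLCL26} recently gave exact formulas for $f(A)$ in terms of functions of $X\cos\theta+Y\sin\theta$, together with optimal algorithms for polynomial $f$. Their identities use specific weights, whereas Result \ref{res:1} concerns an arbitrary measure in \eqref{eq:lchs}.

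\subsection{Organization of the paper}

Section \ref{sec:prelim} sets up notation. Section \ref{sec:energy} contains the whole proof of Result \ref{res:1}. Section \ref{sec:cost} proves Result \ref{res:2}, Section \ref{sec:time} treats time-ordered evolution, and Section \ref{sec:discussion} concludes.

\section{Preliminaries: Wiener norms and numerical ranges}\label{sec:prelim}

Let $B(\RR^n)$ be the space of functions
\begin{equation}\label{eq:h}
h(z)=\int_{\RR^n}e^{-\I\xi\cdot z}\rd\mu(\xi),
\end{equation}
where $\mu$ is a finite complex Borel measure. The function determines the measure, and its Wiener norm $\norm h_W$ is the total variation of $\mu$. This is the norm of \cite{NY26}, with the powers of $2\pi$ absorbed into $\mu$. It is submultiplicative, because products of functions correspond to convolutions of measures. For a function $g$ on a set $E\subset\RR^n$, put
\begin{equation}\label{eq:local}
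\norm g_{W(E)}=\inf\{\norm r_W:\ r\in B(\RR^n),\ r=g\text{ on }E\},
\end{equation}
with $\inf\emptyset=\infty$.

We identify $z=x+\I y$ with $(x,y)\in\RR^2$. Let $A=X+\I Y\in\CC^{N\times N}$ with $X,Y$ Hermitian. For $\xi=(u,v)$ we write $\xi\cdot A=uX+vY$, and for $h$ as in \eqref{eq:h} we set
\[
\Op(h)=\int_{\RR^2}e^{-\I\xi\cdot A}\rd\mu(\xi).
\]
The integrand is unitary, so $\norm{\Op(h)}\le\norm h_W$.

The numerical range $W(A)=\{\psi^\dagger A\psi:|\psi|=1\}$ contains the eigenvalues of $A$. In Sections \ref{sec:energy} and \ref{sec:cost}, $\Omega$ is any compact convex set containing $W(A)$. By the Toeplitz--Hausdorff theorem, $\Omega=W(A)$ is allowed. For $f$ analytic near $\Omega$ and a matrix $Z$ with eigenvalues in $\Omega$,
\begin{equation}\label{eq:cauchy}
f(Z)=\frac1{2\pi\I}\oint_\Gamma f(\zeta)(\zeta I-Z)^{-1}\rd\zeta,
\end{equation}
where $\Gamma$ is a fixed contour around $\Omega$.

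\section{The energy method and generalized LCHS}\label{sec:energy}

Consider the system
\begin{equation}\label{eq:pde}
\partial_tw=X\partial_xw+Y\partial_yw
\end{equation}
on the convex cone
\[
K=\{(t,z):\ 0\le t\le1,\ z\in(1-t)\Omega\},
\]
whose base is $\{0\}\times\Omega$ and whose apex is $(1,0)$. We first show that no energy enters through the side of $K$.

\begin{lemma}\label{lem:energy}
Suppose that $\Omega$ has nonempty interior, and let $w$ be a $\CC^N$-valued $C^1$ solution of \eqref{eq:pde} near $K$. Then, for $0<\tau<1$,
\begin{equation}\label{eq:energy}
\int_{(1-\tau)\Omega}|w(\tau,z)|^2\rd x\rd y\le\int_\Omega|w(0,z)|^2\rd x\rd y.
\end{equation}
\end{lemma}

\begin{proof}
Since $X$ and $Y$ are Hermitian, the real vector field $J=(w^\dagger w,-w^\dagger Xw,-w^\dagger Yw)$ satisfies
\[
\operatorname{div}_{t,x,y}J=2\operatorname{Re}\,w^\dagger(\partial_tw-X\partial_xw-Y\partial_yw)=0.
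\]
By the definition of the numerical range, at each point there is an $a\in\Omega$ with
\[
J=|w|^2(1,-a)=|w|^2\big((1,0)-(0,a)\big).
\]
Let $\nu$ be the outer normal at a point on the side of $K$. The supporting plane there passes through the apex $(1,0)$, and $(0,a)$ belongs to $K$. Hence $\nu\cdot J\ge0$. The divergence theorem on the convex body $K\cap\{t\le\tau\}$ now shows that the right side of \eqref{eq:energy} minus the left side equals $\int_{\mathrm{side}}\nu\cdot J\ge0$.
\end{proof}

Next we apply the lemma to the difference of two explicit solutions.

\begin{prop}\label{prop:exact}
Let $f$ be analytic near $\Omega$. If $h\in B(\RR^2)$ equals $f$ on $\Omega$, then $\Op(h)=f(A)$.
\end{prop}

\begin{proof}
If $\Omega$ has empty interior, it lies in a line $\alpha x+\beta y=c$. Then $\alpha X+\beta Y=cI$, so $X$ and $Y$ commute. In a common eigenbasis, $\Op(h)$ and $f(A)$ are diagonal, and their entries are the values of $h$ and $f$ at the eigenvalues of $A$. These values agree.

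Otherwise, let $\mu$ be the measure of $h$ and define
\[
F(t,z)=f(zI+tA),\qquad P(t,z)=\int_{\RR^2}e^{-\I\xi\cdot z}e^{-\I t\,\xi\cdot A}\rd\mu(\xi).
\]
On the base of $K$ we have $F=fI=hI=P$. At the apex, $F=f(A)$ and $P=\Op(h)$.

For $(t,z)\in K$, the eigenvalues of $zI+tA$ lie in $(1-t)\Omega+t\Omega=\Omega$. Thus $F$ is smooth near $K$ by \eqref{eq:cauchy}. Differentiating that formula gives $\partial_yF=\I\partial_xF$ and $\partial_tF=A\partial_xF$, so
\[
\partial_tF=(X+\I Y)\partial_xF=X\partial_xF+Y\partial_yF.
\]
The integrand of $P$ also solves \eqref{eq:pde}, since both sides of the equation multiply it on the left by $-\I(uX+vY)$. Therefore the integral $P_n$ over $|\xi|\le n$ is a smooth solution. By unitarity, $P_n\to P$ uniformly.

Apply \eqref{eq:energy} to each column of $P_n-F$ and let $n\to\infty$. The right side tends to zero, so the continuous function $P-F$ vanishes on $\{\tau\}\times(1-\tau)\Omega$ for every $0<\tau<1$. Letting $\tau\to1$ gives $P(1,0)=F(1,0)$.
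\end{proof}

The error bound follows by linearity.

\begin{theorem}\label{thm:main}
Let $f$ be analytic near $\Omega$. For every $h\in B(\RR^2)$,
\[
\norm{f(A)-\Op(h)}\le\norm{f-h}_{W(\Omega)}.
\]
\end{theorem}

\begin{proof}
Let $r\in B(\RR^2)$ equal $f-h$ on $\Omega$. Proposition \ref{prop:exact}, applied to $h+r$, gives $f(A)-\Op(h)=\Op(r)$. This matrix has norm at most $\norm r_W$. Take the infimum over $r$.
\end{proof}

\section{LCHS formulas with logarithmic cost}\label{sec:cost}

Let $D_r$ be the open disc of radius $r$ about the origin, and put $\Omega_\rho=\Omega+D_\rho$. Ni and Ying make the kernel decay by convolving an extension of $f$ with a Gaussian. This perturbs $f$ on $\Omega$, and they estimate the perturbation together with two of its derivatives. We keep their Gaussian but cut it off at radius $\rho$. By the mean value property, $f$ is then not perturbed at all.

\begin{theorem}\label{thm:cost}
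Let $\rho,\epsilon>0$, and let $f$ be analytic on $\Omega_\rho$ with $\norm f_{W(\Omega_\rho)}<M$. Put $R=\frac2\rho\ln(1+\frac{2M}\epsilon)$. There is a smooth function $\kappa$ on $\RR^2$ with $\norm\kappa_{L^1}\le M$ such that, for every $A$ with $W(A)\subset\Omega$,
\[
\Big\|f(A)-\int_{|\xi|\le R}\kappa(\xi)e^{-\I\xi\cdot A}\rd\xi\Big\|\le\epsilon.
\]
The cost of this formula is $\Lambda\le MR$.
\end{theorem}

\begin{proof}
Choose $g\in B(\RR^2)$ with $g=f$ on $\Omega_\rho$ and $\norm g_W<M$. A standard cutoff \cite[\S2.6]{Rud62} makes its measure smooth, as follows. If $\Omega_\rho\subset D_b$, then $\chi=(\pi r^2)^{-1}\mathbf 1_{D_r}*\mathbf 1_{D_{r+b}}$ equals $1$ on $\Omega_\rho$. By Cauchy--Schwarz and Plancherel, $\norm\chi_W\le1+b/r$. Replacing $g$ by $\chi g$ with $r$ large, we may assume that $g$ has compact support. Its measure then has a smooth density $\varphi$ with $\norm\varphi_{L^1}<M$.

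Let $\ell=\rho R/2$. The Gaussian probability density $G(\eta)=\frac{\ell}{\pi\rho^2}e^{-\ell|\eta|^2/\rho^2}$ has mass $e^{-\ell}$ outside $D_\rho$, and $\int G(\eta)e^{-\I\xi\cdot\eta}\rd\eta=e^{-\rho^2|\xi|^2/(4\ell)}$. Define
\[
k=\frac{G\,\mathbf 1_{D_\rho}}{1-e^{-\ell}},\qquad m(\xi)=\int k(\eta)e^{-\I\xi\cdot\eta}\rd\eta,\qquad\kappa=m\varphi.
\]
Then $m$ is smooth, $|m|\le1$, and
\begin{equation}\label{eq:tail}
|m(\xi)|\le\frac{e^{-\rho^2|\xi|^2/(4\ell)}+e^{-\ell}}{1-e^{-\ell}}\le\frac2{e^\ell-1}=\frac\epsilon M\qquad\text{for }|\xi|\ge R.
\end{equation}
Since $k$ is a radial probability density on $D_\rho$, Fubini's theorem and the mean value property give
\[
\int\kappa(\xi)e^{-\I\xi\cdot z}\rd\xi=\int_{D_\rho}k(\eta)f(z+\eta)\rd\eta=f(z)\qquad\text{for }z\in\Omega.
\]
Proposition \ref{prop:exact} yields $f(A)=\int\kappa(\xi)e^{-\I\xi\cdot A}\rd\xi$. By \eqref{eq:tail}, the part of this integral over $|\xi|>R$ has norm at most $\frac\epsilon M\norm\varphi_{L^1}\le\epsilon$.
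\end{proof}

To state the bound in terms of derivatives, we use the Sobolev extension theorem \cite[Chapter VI, Theorem 5]{Ste70}: if $U\subset\RR^2$ is bounded, open and convex, every $g\in H^2(U)$ has an extension $\tilde g$ with $\norm{\tilde g}_{H^2(\RR^2)}\le C\norm g_{H^2(U)}$. The constant depends only on the Lipschitz character of $U$, so it is uniform over convex sets lying between two fixed discs. Cauchy--Schwarz and Plancherel give $\norm{\tilde g}_W\le\frac1{2\sqrt\pi}\norm{(1-\Delta)\tilde g}_{L^2}$. Hence, for continuous $g$ and with the same uniformity,
\begin{equation}\label{eq:sobolev}
\norm g_{W(U)}\le C'\norm g_{H^2(U)}.
\end{equation}

\begin{cor}\label{cor:cost}
Let $f$ be analytic on $\Omega_\rho$. Accuracy $\epsilon$ is achieved by a smooth kernel with the following costs.
\begin{enumerate}
\item[(a)] If $\norm f_{W(\Omega_\rho)}\le B$ and $\epsilon<B$, then $\Lambda\le\frac{3B}\rho\ln\frac{4B}\epsilon$.
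\item[(b)] If $\Omega$ has nonempty interior, $\rho\le1$ and $\norm f_{H^2(\Omega_\rho)}\le B$, then $\Lambda=\mo{\frac B\rho\ln(1+\frac B\epsilon)}$, with a constant depending only on $\Omega$.
\item[(c)] If $\Omega=\overline{D_1}$ and $|f|,|f'|,|f''|\le S$ on $D_{1+\rho}$, then $R=\mo{\frac{1+\rho}\rho\ln(1+\frac S\epsilon)}$ and $\Lambda=\mo{SR}$, with absolute constants.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:cost}. For (a), take $M=3B/2$. For (b), the sets $\Omega_\rho$ with $\rho\le1$ lie between two fixed discs, so \eqref{eq:sobolev} allows $M=\mo B$. For (c), first replace $\rho$ by $\min(\rho,1)$. Then \eqref{eq:sobolev} allows $M=\mo S$.
\end{proof}

\begin{remark}
Since $\norm A\le1$ implies $W(A)\subset\overline{D_1}$, these are the bounds of \cite[Theorems 16--18]{NY26}, slightly sharpened. If $\epsilon\ge B$ in (a), the zero kernel suffices by Theorem \ref{thm:main}. In (b), nonempty interior is also a hypothesis of the extension lemma used in \cite{NY26}, although their Theorem 18 does not repeat it. Without it, our constant in (b) depends on $\rho$ as well.
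\end{remark}

\section{The energy method for time-ordered evolution}\label{sec:time}

For time-dependent dynamics, one space variable suffices and \eqref{eq:pde} becomes the transport system of \cite{JLY24}. Let $A(s)=L(s)+\I H(s)$ be integrable on $[0,t]$, with $L,H$ Hermitian, and put
\[
V(s)=\mathcal Te^{-\int_0^sA},\qquad U_u(s)=\mathcal Te^{-\I\int_0^s(uL+H)}.
\]

\begin{theorem}\label{thm:time}
Suppose that $L(s)\succeq0$ and $T>\int_0^t\norm{L(s)}\rd s$. For every $h\in B(\RR)$ with measure $\mu$,
\[
\Big\|V(t)-\int_\RR U_u(t)\rd\mu(u)\Big\|\le\norm{e^{-x}-h}_{W([0,T])}\le\norm{e^{-x}-h}_{W([0,\infty))}.
\]
\end{theorem}

\begin{proof}
The second inequality is immediate from \eqref{eq:local}. As in Theorem \ref{thm:main}, the first follows once we show that the left side vanishes when $h=e^{-x}$ on $[0,T]$. Fix a vector $\psi$ and set
\[
w(s,x)=\int_\RR e^{-\I ux}U_u(s)\psi\rd\mu(u)-e^{-x}V(s)\psi,\qquad E(s)=\int_0^{b(s)}|w(s,x)|^2\rd x,
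\]
where $b(s)=T-\int_0^s\norm L>0$.

For any compactly supported measure $\mu$, the functions $w$ and $\partial_xw$ are continuous, $w$ is absolutely continuous in $s$, and $\partial_sw=L\partial_xw-\I Hw$ for almost every $s$. Thus $\partial_s|w|^2=\partial_x(w^\dagger Lw)$. The function $E$ is then absolutely continuous, with
\[
E'(s)=w^\dagger(L-\norm LI)w\big|_{x=b(s)}-w^\dagger Lw\big|_{x=0}\le0
\]
almost everywhere. So $E(t)\le E(0)$. This inequality extends to every finite $\mu$ by truncation and uniform convergence. If $h=e^{-x}$ on $[0,T]$, then $E(0)=0$, and hence $w(t,0)=0$.
\end{proof}

This contains \cite[Theorem 20]{NY26}, the bound through which their improved scalar kernel is applied to dissipative dynamics.

\section{Conclusion and discussion}\label{sec:discussion}

The LCHS formula for an analytic function is a uniqueness statement for a symmetric hyperbolic system. Each hypothesis has a visible role. Analyticity makes $f(zI+tA)$ a solution, Hermiticity gives a conserved energy, and the numerical range fixes the cone. The energy inequality contains no derivatives, so it passes directly to arbitrary finite measures.

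We have not revisited the explicit dissipative kernel, the convex programs or the circuits of \cite{NY26}. In Theorem \ref{thm:cost}, any radial probability density on $D_\rho$ gives an exact formula, and the truncated Gaussian was chosen only for brevity. It would be interesting to determine the smallest possible leading constant in $\Lambda$.

\begin{thebibliography}{JLMPY25}

\bibitem[ACL23]{ACL23} D.~An, A.~M. Childs, and L.~Lin, \emph{Quantum algorithm for linear non-unitary dynamics with near-optimal dependence on all parameters}, arXiv:2312.03916.

\bibitem[ALL23]{ALL23} D.~An, J.-P. Liu, and L.~Lin, \emph{Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost}, Phys. Rev. Lett. \textbf{131} (2023), 150603.

\bibitem[And69]{And69} R.~F.~V. Anderson, \emph{The Weyl functional calculus}, J. Funct. Anal. \textbf{4} (1969), 240--267.

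\bibitem[BY69]{BY69} J.~Bazer and D.~H.~Y. Yen, \emph{Lacunas of the Riemann matrix of symmetric-hyperbolic systems in two space variables}, Comm. Pure Appl. Math. \textbf{22} (1969), 279--333.

\bibitem[Fri54]{Fri54} K.~O. Friedrichs, \emph{Symmetric hyperbolic linear differential equations}, Comm. Pure Appl. Math. \textbf{7} (1954), 345--392.

\bibitem[GS12]{GS12} T.~Gallay and D.~Serre, \emph{The numerical measure of a complex matrix}, Comm. Pure Appl. Math. \textbf{65} (2012), 287--336; arXiv:1009.1522.

\bibitem[Jef04]{Jef04} B.~Jefferies, \emph{Spectral Properties of Noncommuting Operators}, Lecture Notes in Math. 1843, Springer, 2004.

\bibitem[JLMPY25]{JLMPY25} S.~Jin, N.~Liu, C.~Ma, Y.~Peng, and Y.~Yu, \emph{On the Schr\"odingerization method for linear non-unitary dynamics with optimal dependence on matrix queries}, arXiv:2505.00370.

\bibitem[JLY24]{JLY24} S.~Jin, N.~Liu, and Y.~Yu, \emph{Quantum simulation of partial differential equations via Schr\"odingerization}, Phys. Rev. Lett. \textbf{133} (2024), 230602.

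\bibitem[JS03]{JS03} B.~Jefferies and B.~Straub, \emph{Lacunas in the support of the Weyl calculus for two hermitian matrices}, J. Aust. Math. Soc. \textbf{75} (2003), 85--124.

\bibitem[LS25]{LS25} G.~H. Low and R.~D. Somma, \emph{Optimal quantum simulation of linear non-unitary dynamics}, arXiv:2508.19238.

\bibitem[NY26]{NY26} H.~Ni and L.~Ying, \emph{Quantum eigenvalue transformation via linear combination of Hamiltonian simulation: A Weyl calculus approach}, arXiv:2606.29848.

\bibitem[Rud62]{Rud62} W.~Rudin, \emph{Fourier Analysis on Groups}, Interscience, 1962.

\bibitem[Ste70]{Ste70} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem[WLCL26]{WLCL26} Y.~Wang, Y.~Liang, H.~Chen, and J.-P. Liu, \emph{Optimal quantum eigenvalue transformation via linear combinations of Hermitian matrices}, arXiv:2607.25812.

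\end{thebibliography}

\end{document}
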